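# Training time of positively quadratically reparameterized linear regression: matching bounds and a sharp sample threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient flow on a positive diagonal linear network of depth two, started at scale $\alpha$, converges to a point at distance of order $\alpha^{1-\varrho}$ from the interpolator of least $\ell^1$-norm. Here $\varrho<1$ is a null-space constant. We ask how long the flow takes to reach this accuracy.**

**We determine the error, up to constant factors, at all times beyond a multiple of $\log(1/\alpha)$. We then consider $N$ noiseless Gaussian measurements of an $s$-sparse vector in $\mathbb R^d$ with uniformly distributed non-zero entries, where $d$ is polynomial in $s$. The time needed for accuracy $\varepsilon$, optimized over $\alpha$, jumps from order $\log(1/\varepsilon)$ to order $1/\varepsilon$ when $N$ falls below $2s\log(d/s^{1/4})$. This threshold lies strictly between those of $\ell^1$-minimization and of Lasso support recovery. The number $1/4$ is the persistence exponent of the integrated random walk.**

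## I. Introduction

An overparameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. Diagonal linear networks are a standard case in which this implicit regularization can be computed [3].

We study the positive network of depth two. Let $A\in\mathbb R^{N\times d}$ have columns $a_j$, and let $y\in\mathbb R^N$. Let $u_t$ be the gradient flow of $\frac18\|Au^{\odot2}-y\|^2$ with $u_0=\sqrt\alpha\,\mathbb 1$. The model $x_t=x_t(\alpha):=u_t^{\odot2}$ solves
$$\dot x_t=x_t\odot A^\top r_t,\qquad r_t:=y-Ax_t,\qquad x_0=\alpha\mathbb 1 .$$
Let $x^*$ be the non-negative interpolator of least $\ell^1$-norm. Sharpening [4], Matt and Stöger [1], [2] proved that $\lim_{t\to\infty}\|x_t-x^*\|_{\ell^1}$ is of order $\alpha^{1-\varrho}$.

A polynomially small $\alpha$ therefore gives accuracy $\varepsilon$ in the limit. The flow also passes all of its saddles in time $O(\log(1/\alpha))$ [8], [9]. This suggests that the *training time*
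$$\mathsf T(\varepsilon):=\inf\{t\ge0:\ \|x_t(\alpha)-x^*\|_{\ell^1}\le\varepsilon\text{ for some }\alpha>0\}$$
is of order $\log(1/\varepsilon)$. We ask when this is true.

Logarithmic time bounds are known under a restricted isometry condition which, for Gaussian matrices, requires about $s^2$ samples [5]. For general $A$, convergence to the limit is exponential, but with constants depending on $\alpha$ [4]. Slow final phases have been found in phase retrieval [6] and matrix sensing [7], and convergence rates have been studied by mean-field theory [11]. The saddle-to-saddle limit [8], [9] does not resolve errors that vanish with $\alpha$.

We give matching bounds on the late-time error of every instance, in terms of $\varrho$ and a second constant $\hat\varrho$. For Gaussian data, we then locate the sample size at which $\mathsf T(\varepsilon)$ changes from order $\log(1/\varepsilon)$ to order $1/\varepsilon$. The constant $\varrho$ stays bounded away from $1$ on both sides, so the rate $\alpha^{1-\varrho}$ does not reveal the change. We know of no earlier result on this transition.

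## II. Main Results

We begin in the setting of [1].

**Assumption II.1.** We have $y\ne0$. The set $\{x\ge0:Ax=y\}$ has more than one element, and it has a unique element $x^*$ of least $\ell^1$-norm.

Let $\mathcal S$ be the support of $x^*$, let $\mathcal N:=\{n\in\ker A:n_{\mathcal S^c}\ge0\}$, and let
$$\varrho:=\max_{0\neq n\in\mathcal N}\frac{-\sum_{i\in\mathcal S}n_i}{\|n_{\mathcal S^c}\|_{\ell^1}}=\min_{\lambda:\,A_{\mathcal S}^\top\lambda=\mathbb 1}\ \max_{j\in\mathcal S^c}\langle a_j,\lambda\rangle. \tag{II.1}$$
The second equality is linear programming duality. By [1, Lemma III.1], the maximum is attained, $\varrho<1$, and $A_{\mathcal S}$ is injective.

Thus $\varrho$ is the value of the best dual certificate. The flow first finds a possibly different certificate. Let the *dual path* $\lambda(\tau)$ be the projected gradient flow that maximizes $\langle y,\lambda\rangle$ subject to $A^\top\lambda\le\mathbb 1$:
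$$\lambda(0)=0,\qquad \dot\lambda(\tau)=y-A\bar x(\tau). \tag{II.2}$$
Here $\dot\lambda$ is the right derivative, and $\bar x(\tau)$ is a non-negative least squares fit of $y$ by the columns with $\langle a_j,\lambda(\tau)\rangle=1$. This is the inverse scale space flow of [10], and the $\bar x(\tau)$ are the saddles of [8], [9].

Write $V:=\|\dot\lambda\|$. The path stops at a finite time $\tau_*$, at a point $\hat\lambda$ with $A_{\mathcal S}^\top\hat\lambda=\mathbb 1$ (see Section III-A). Define
$$\hat\varrho:=\max_{j\in\mathcal S^c}\langle a_j,\hat\lambda\rangle\in[\varrho,1].$$
We say that there is a *spurious saddle* if, for some $\tau$,
$$0<V(\tau)<\sigma_*:=\min_{i\in\mathcal S}\operatorname{dist}\big(y,\operatorname{ran}A_{\mathcal S\setminus\{i\}}\big).$$
Such a saddle fits the data better than any proper subset of $\mathcal S$ can.

We write $\asymp$ for equality up to positive factors depending only on $A$ and $y$.

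**Theorem II.2.** *Under Assumption II.1, there are $T,\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$ and $t\ge T\log(1/\alpha)$.*

*(a) **Matching bounds.** For a function $h(\alpha)=\alpha^{1-\hat\varrho+o(1)}$,*
$$\|x_t(\alpha)-x^*\|_{\ell^1}\asymp\alpha^{1-\varrho}+\min\{h(\alpha),1/t\}.$$

*(b) **Spurious saddles.** If there is a spurious saddle, then $\hat\varrho=1$ and*
$$\|x_t(\alpha)-x^*\|_{\ell^1}\asymp\alpha^{1-\varrho}+1/t.$$

**Corollary II.3.** *As $\varepsilon\to0$, we have $\mathsf T(\varepsilon)\asymp\log(1/\varepsilon)$ if $\hat\varrho<1$, and $\mathsf T(\varepsilon)\asymp1/\varepsilon$ if there is a spurious saddle.*

Our main result decides which case occurs for Gaussian data.

**Assumption II.4.** Fix $\gamma>1$, $\theta<1$ and $M\ge1$, and let $s\to\infty$.

(a) $A$ has independent $\mathrm N(0,1/N)$ entries, $d=s^{\gamma+o(1)}$, and
$$N=(2+o(1))\,s\log(d/s^\theta).$$

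(b) $y=Ax^*$, where $x^*$ is deterministic with support $\mathcal S=[s]$. Its entries $x_1^*\le\dots\le x_s^*$ satisfy
$$|x_i^*-i|\le Mi^{2/3},\qquad x_1^*\ge1/M,\qquad x_2^*-x_1^*\ge1/M.$$

**Theorem II.5.** *Under Assumption II.4, the following holds with probability tending to one. Assumption II.1 is satisfied with minimizer $x^*$, and $\varrho\le1-c$ for some $c=c(\gamma,\theta)>0$. Moreover:*

*(a) **Fast phase.** If $\theta<1/4$, then $\hat\varrho<1$ and $\mathsf T(\varepsilon)\asymp\log(1/\varepsilon)$.*

*(b) **Slow phase.** If $1/4<\theta<1$, then there is a spurious saddle and $\mathsf T(\varepsilon)\asymp1/\varepsilon$.*

*Remark.* The theorem covers independent uniform entries on $[0,1]$, since rescaling $x^*$ only reparameterizes the dual path. The order statistics of $s$ uniform variables on $[0,s]$ satisfy $\mathbb E|x_i^*-i|^8\le Ci^4$. By a union bound, they obey Assumption II.4(b) with probability tending to one as $M\to\infty$, uniformly in $s$.

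*Remark.* The threshold of $\ell^1$-minimization corresponds to $\theta=1$ [12], and that of Lasso support recovery to $\theta=0$ [13]. For $d=s^2$ these are $2s\log s$ and $4s\log s$, whereas fast training begins at $3.5\,s\log s$.

*Remark.* The following heuristic explains the exponent. About $s^\theta$ constraints outside $\mathcal S$ are hit by the dual path. Such a constraint is tight at the end only if its unconstrained value ends at its running maximum. Read backwards in time, the increments of this value resemble an integrated random walk with $s$ steps. That walk stays positive with probability of order $s^{-1/4}$ [14], [15].

*Remark.* The limit $\varepsilon\to0$ is taken for a fixed instance. We do not treat $\theta=1/4$, and we expect other exponents when the entries of $x^*$ are not evenly spread near zero.

## III. Proofs

### A. Technical preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, and $G:=A_{\mathcal S}^\top A_{\mathcal S}$.

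Equation (II.2) is a convex subgradient flow. By [16, Theorems 3.1 and 3.2], it has a unique Lipschitz solution and $V$ is non-increasing. For each dual maximizer $\lambda^\circ$, the distance $\|\lambda(\tau)-\lambda^\circ\|$ is non-increasing and $V(\tau)\le\|\lambda^\circ\|/\tau$.

We fix one fit $\bar x$ for each set of tight constraints, so $\bar x$ and $V$ take finitely many values. We have $\langle y,\dot\lambda\rangle=V^2$ and $\langle y,\lambda\rangle\le\|x^*\|_{\ell^1}$. Hence $V$ vanishes from a finite time $\tau_*$ on. The point $\hat\lambda$ is then a maximizer, so $A_{\mathcal S}^\top\hat\lambda=\mathbb 1$.

Let $L:=\log(1/\alpha)$ and $\nu_t:=\int_0^tr_{t'}\,dt'$, so that $x_t=\alpha e^{A^\top\nu_t}$. Put
$$b:=\|(x_t)_{\mathcal S^c}\|_{\ell^1},\qquad v:=\big(\log(x_{t,i}/x_i^*)\big)_{i\in\mathcal S},\qquad q:=\|G^{-1/2}v\|.$$
The entropic Bregman divergence of $x^*$ from $x_t$ is
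$$D(t):=b+\sum_{i\in\mathcal S}x_i^*(e^{v_i}-1-v_i)=\Psi(\nu_t),$$
where $\Psi(\nu)=\|\alpha e^{A^\top\nu}\|_{\ell^1}-\langle y,\nu\rangle+\text{const}$. The curve $\nu_t$ is the gradient flow of the convex function $\Psi$. Therefore $\dot D=-\|r_t\|^2$, the norm $\|r_t\|$ is non-increasing, and
$$D(t)\le\Psi(\nu')+\frac{\|\nu_{t_0}-\nu'\|^2}{2(t-t_0)}\qquad\text{for all }\nu'\text{ and }t>t_0. \tag{III.1}$$
Where $D$ is bounded, $D-b\asymp q^2$ and $\|x_t-x^*\|_{\ell^1}\asymp b+q$.

The first lemma extends the argument of [1] to points that do not interpolate.

**Lemma III.1.** *Suppose $D(t)\le B$. With constants depending on $A,y,B$:*

*(i) $b\ge c\alpha^{1-\varrho}$, and $b\le C(\alpha^{1-\varrho}+\|r_t\|)$ if $\alpha<1$.*

*(ii) $\dot q\le-cq+Cb$ almost everywhere, and $|\dot b|\le C(q+b)b$.*

*Proof.* (i) For $n\in\mathcal N$ we have $\langle n,\log(x_t/\alpha)\rangle=0$ and $\|n_{\mathcal S}\|\le C\|n_{\mathcal S^c}\|_{\ell^1}$. Since $v$ is bounded,
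$$\sum_{j\in\mathcal S^c}n_j\log(x_{t,j}/\alpha)=-L\sum_{i\in\mathcal S}n_i+O(\|n_{\mathcal S^c}\|_{\ell^1}). \tag{III.2}$$
A maximizer $n$ in (II.1) gives $\log(b/\alpha)\ge\varrho L-C$, which is the lower bound.

Now choose $n\in\mathcal N$ with $n_{\mathcal S^c}\le(x_t)_{\mathcal S^c}$ and $\|n_{\mathcal S^c}\|_{\ell^1}$ maximal. By the log sum inequality, the left side of (III.2) is at least $\|n_{\mathcal S^c}\|_{\ell^1}\log(\|n_{\mathcal S^c}\|_{\ell^1}/(\alpha d))$. Thus $\|n_{\mathcal S^c}\|_{\ell^1}\le C\alpha^{1-\varrho}$.

Let $J$ be the support of $(x_t-n)_{\mathcal S^c}$. By maximality, no non-zero element of $\mathcal N$ is supported in $\mathcal S\cup J$. By compactness, $\|Ax\|\ge c\|x\|_{\ell^1}$ for all $x$ supported in $\mathcal S\cup J$ with $x_J\ge0$. There are finitely many sets $J$. Taking $x=x_t-x^*-n$ proves the upper bound.

(ii) We have $\dot v=-G(x_t-x^*)_{\mathcal S}+O(b)$. Hence
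$$q\dot q=-\langle v,(x_t-x^*)_{\mathcal S}\rangle+O(qb)\le-cq^2+Cqb.$$
Finally, $|\dot b|\le C\|r_t\|b\le C(q+b)b$. □

The second lemma is a quantitative form of the limit in [8], [9].

**Lemma III.2.** *For $\alpha<1$ and $\tau\ge0$,*
$$\frac{\|\nu_{L\tau}-L\lambda(\tau)\|^2}{2L}+\int_0^\tau\|x_{L\tau'}\|_{\ell^1}\,d\tau'\le C\tau.$$

*Proof.* With $x=x_{L\tau}$, the derivative of the first term is
$$\sum_j(\bar x_j-x_j)\big(\log x_j+L(1-\langle a_j,\lambda\rangle)\big)\le\sum_j(\bar x_j-x_j)\log x_j\le C-\|x\|_{\ell^1}.$$
We used that $\bar x$ is bounded and supported on tight constraints. □

### B. Proof of the deterministic results

*Proof of Theorem II.2(a).* Let $\lambda^\circ$ be a minimizer in (II.1), and let $A_{\mathcal S}^\top\mu=\log x^*_{\mathcal S}$. Put
$$\nu':=(L-\sqrt L)\hat\lambda+\sqrt L\,\lambda^\circ+\mu.$$
Then $\Psi(\nu')\le Ce^{-(1-\varrho)\sqrt L}$, and $\|\nu_{L\tau_*}-\nu'\|^2\le CL$ by Lemma III.2. By (III.1), for each $\eta_0>0$ there is $T_1>\tau_*$ with $D(T_1L)\le\eta_0$ for small $\alpha$.

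By Lemma III.1(ii), we can fix $\eta_0<1$ so that
$$\frac{d}{dt}\frac qb\le-c\,\frac qb+C\qquad\text{whenever }D\le\eta_0. \tag{III.3}$$
At time $T_1L$ we have $q/b\le Ce^{(1-\varrho)L}$ by Lemma III.1(i). So there is a constant $T_2\ge T_1$ such that $q\le Cb$ for $t\ge t_2:=T_2L$. From then on, $\|x_t-x^*\|_{\ell^1}\asymp b\asymp D$.

Set $h(\alpha):=b(t_2)$. Lemma III.2 gives $h(\alpha)=\alpha^{1-\hat\varrho+o(1)}$. Since $|\dot b|\le Cb^2$, we have $1/b(t)\le1/h+Ct$. Together with $b\ge c\alpha^{1-\varrho}$, this is the lower bound.

For the upper bound, monotonicity gives $D(t)\le Ch$. As long as $D\ge C\alpha^{1-\varrho}$, Lemma III.1(i) gives $\dot D\le-cD^2$. Hence $D(t)\le C\alpha^{1-\varrho}+C/(t-t_2)$. Take $T:=2T_2$. □

*Proof of Theorem II.2(b).* Let $0<V(\tau_1)<\sigma_*$, and fix $\tau_2\in(\tau_1,\tau_*)$. By Lemma III.2, there is $\tau'\in[\tau_1,\frac{\tau_1+\tau_2}2]$ with $\|x_{L\tau'}\|_{\ell^1}\le C$. The same lemma yields
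$$(\tau_2-\tau')\|r_{L\tau_2}\|^2\le\frac{D(L\tau')-D(L\tau_2)}L\le\langle y,\lambda(\tau_2)-\lambda(\tau')\rangle+o(1)\le(\tau_2-\tau')V(\tau_1)^2+o(1).$$
Thus $\|r_t\|\le\sigma_*-c$ for $t\ge L\tau_2$. On the other hand, for all $i\in\mathcal S$,
$$\sigma_*\le\|r_t\|+C(b+x_{t,i}),\qquad\|(x_t-x^*)_{\mathcal S}\|\le C(\|r_t\|+b).$$
So there are constants $\eta>0$ and $B>1$ such that, for $t\ge L\tau_2$, the inequality $b<\eta$ implies $D<B$.

Since $\tau_2<\tau_*$, some constraint in $\mathcal S$ is slack at $\tau_2$. Hence $D(L\tau_2)\to\infty$. At the later time when $D=B$, we therefore have $b\ge\eta$.

Afterwards $D\le C(b+q)\le C(\|r_t\|+\alpha^{1-\varrho})$ by Lemma III.1(i), so $D$ reaches $\eta_0$ within time $O(1)$. At that moment $b\ge c$, by Lemma III.1(ii). From then on, (III.3) keeps $q/b$ bounded, so $1/b(t)\le C+Ct$. Thus $h(\alpha)\ge c/L$, and part (a) gives both claims. □

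*Proof of Corollary II.3.* Suppose $\|x_t(\alpha)-x^*\|_{\ell^1}\le\varepsilon$ with $\varepsilon$ small. Then $D(t)\le C\varepsilon$, and Lemma III.1(i) gives $L\ge c\log(1/\varepsilon)$. The coordinates of $\log x_t$ move at bounded speed, so $t\ge cL$.

At time $\max\{t,TL\}\le Ct$, the error is of order $D$, hence at most $C\varepsilon$. If there is a spurious saddle, Theorem II.2(b) forces $t\ge c/\varepsilon$.

For the upper bounds, take $\alpha=\varepsilon^{2/(1-\hat\varrho)}$ and $t=TL$ in the first case. Take $\alpha^{1-\varrho}=c\varepsilon$ and $t=C/\varepsilon$ in the second. □

### C. The dual path for Gaussian data

From now on Assumption II.4 holds, and constants do not depend on $s$ or $A$. All $o(\cdot)$ terms are deterministic and uniform in times and indices. We write $X\lesssim X'$ for $X\le s^{o(1)}X'$.

A statement holds *with overwhelming probability* (w.o.p.) if, for every fixed $k$, it holds with probability $1-O(s^{-k})$. Its constants and $o(\cdot)$ terms may depend on $k$. Polynomially many such statements can be combined.

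Let $\beta:=\gamma-\theta$ and $\delta:=(\log s)^{-1/2}$. Then $e^{-N/2s}=s^{-\beta+o(1)}$ and $s/N\le C\delta^2$. Note also that $ci\le x_i^*\le Ci$ on $\mathcal S$. Fix $\theta'\in(\max\{\theta,0\},1)$ and put $K:=s^{\theta'}$. Fix $\kappa\in(0,1)$ with $\gamma-\beta(1-\kappa)^2<\theta'$.

Let $\Pi$ be the projection onto $(\operatorname{ran}A_{\mathcal S})^\perp$, and let $\chi:=1-s/N$. For $j\in\mathcal S^c$, put $g_j:=\sqrt N\,G^{-1}A_{\mathcal S}^\top a_j$. Standard Gaussian estimates [17] and union bounds give the following w.o.p., for all $j$, all $k\le s$, and all $J\subset\mathcal S^c$ with $|J|\le K$:
$$\begin{gathered}\|A_{\mathcal S\cup J}^\top A_{\mathcal S\cup J}-I\|\le C\delta,\qquad\big|\|a_j\|^2-1\big|\le\delta^2,\qquad\|A_J^\top\Pi A_J-\chi I\|\le C\sqrt{K/s},\\ \|g_j\|_{\ell^\infty}^2\le C\log s,\qquad\|(g_j)_{[k]}\|^2\le C(k+\log s).\end{gathered} \tag{III.4}$$

We use two classical tools. First, let $\omega$ be standard Gaussian, and let $\varphi$ be a curve with $\|\varphi\|\le R$ and length at most $\Lambda R$. Dudley's inequality and Gaussian concentration give
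$$\mathbb P\Big(\sup|\langle\omega,\varphi\rangle|\ge R\big(C\sqrt{\log(2+\Lambda)}+u\big)\Big)\le e^{-u^2/2}. \tag{III.5}$$
Second, let $\psi$ and $\ell$ be continuous, with $\ell$ non-decreasing and $\ell(0)=0$. Suppose that $\psi-\ell\le1$, and that $\ell$ increases only when equality holds. Skorokhod's lemma states that
$$\ell(\tau)=\max_{[0,\tau]}(\psi-1)_+. \tag{III.6}$$

Write
$$z:=A^\top\lambda,\qquad\ell(\tau):=\int_0^\tau\bar x,\qquad p(\tau):=\tau x^*-\ell(\tau),$$
so that $\lambda=Ap$. For orthonormal columns, $p$ would equal $p^0(\tau):=\min\{\tau x^*,\mathbb 1\}$. Define
$$\lambda^0:=Ap^0,\qquad W:=\Big\{j\in\mathcal S^c:\sup_\tau\langle a_j,\lambda^0(\tau)\rangle\ge1-\kappa\Big\},\qquad U:=\mathcal S\cup W.$$
A superscript $(j)$ refers to the instance with column $j$ deleted and target $y-x_j^*a_j$. This instance is independent of $a_j$.

**Lemma III.3.** *W.o.p., $|W|\le K$, Assumption II.1 holds with minimizer $x^*$, and $\varrho\le1-\kappa/2$. Moreover, each of the paths $\lambda$ and $\lambda^{(j)}$ touches only constraints in $U$, has length at most $C\sqrt s\log s$, and stays within $o(\sqrt s)$ of $\lambda^0$.*

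*Proof.* The curve $\lambda^0$ depends only on $A_{\mathcal S}$. It has norm at most $(1+o(1))\sqrt s$ and length at most $C\sqrt s$. By (III.5), each $j\in\mathcal S^c$ belongs to $W$ with conditional probability at most $s^{-\beta(1-\kappa)^2+o(1)}$. Chernoff's bound gives $|W|\le K$.

Consider first the dual path with only the constraints in $U$, for which we keep the same notation. Let $G_U:=A_U^\top A_U$. The point $\lambda^\circ:=A_UG_U^{-1}\mathbb 1_{\mathcal S}$ is a maximizer, and it lies within $C\delta\sqrt s$ of $A_{\mathcal S}\mathbb 1$. Hence $V\le C\min\{s^{3/2},\sqrt s/\tau\}$. Also,
$$\sum_{i\in\mathcal S:\,\bar x_i=0}(x_i^*)^2\le\|\dot p\|^2\le(1+o(1))V^2. \tag{III.7}$$
So $V\ge c$ until the path stops, and $\tau_*\le C\sqrt s$. The length up to time $\tau$ is at most $C\sqrt s\log(2+s\tau)$.

Let $\xi:=(G_U-I)p$ and $\bar\xi_j(\tau):=\max_{[0,\tau]}|\xi_j|$. Since $z_j=\tau x_j^*+\xi_j-\ell_j$, formula (III.6) gives
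$$|p_j-p_j^0|\le\bar\xi_j,\qquad\ell_j\le\tau x_j^*+\bar\xi_j. \tag{III.8}$$
For $\tau\le(\log s)/s$, we obtain
$$\|p-p^0\|\le\int_0^\tau\|\dot\xi\|\le C\delta\sqrt s\log\log s=o(\sqrt s).$$
From time $(\log s)/s$ on, $\lambda^0$ is within $o(\sqrt s)$ of $\lambda^\circ$. So is $\lambda$, because its distance to $\lambda^\circ$ does not increase.

Given $A_{\mathcal S}$, $W$ and $A_W$, each remaining column is a Gaussian conditioned on an event of probability $1-o(1)$. By (III.5), w.o.p. all $j\notin U$ satisfy
$$\sup_\tau|\langle a_j,\lambda-\lambda^0\rangle|+|\langle a_j,\lambda^\circ-A_{\mathcal S}\mathbb 1\rangle|=o(1).$$
The restricted path thus touches no omitted constraint. By uniqueness, it is the full path.

Furthermore, $\langle a_j,\lambda^\circ\rangle\le1-\kappa/2$ on $\mathcal S^c$. This certifies that $x^*$ is the unique minimizer, and it bounds $\varrho$. Since $(d-s)/N\to\infty$, Wendel's theorem gives w.o.p. a non-zero, non-negative kernel vector, and hence a second interpolator.

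Deleting one column changes $\lambda^0$ by $O(1)$. The same proof, with $U\setminus\{j\}$, therefore applies to $\lambda^{(j)}$. □

We next compare $\lambda$ with $\lambda^{(j)}$, in the spirit of the leave-one-out method [18].

**Lemma III.4.** *W.o.p., for all $j\in U$ and $U':=U\setminus\{j\}$,*
$$\|(p-p^{(j)})_{U'}\|+\|(z-z^{(j)})_{U'}\|\le C\delta\big(\tau x_j^*+\ell_j(\tau)\big).$$
*Moreover, $\zeta_j:=\sup_\tau|\langle a_j,\lambda^{(j)}\rangle|\le C$ and $\bar\xi_j\le2\zeta_j+C\delta^2\tau x_j^*$. In particular, $\ell_j(\infty)\le C$ for $j\in W$.*

*Proof.* Denote the two differences by $\tilde p$ and $\tilde z$. Let $G':=A_{U'}^\top A_{U'}$ and $\mu:=A_{U'}^\top a_j$, so that $\|\mu\|\le C\delta$. Then $\tilde z=G'\tilde p+\mu p_j$.

Both fits are non-negative and supported on tight constraints, so $\langle\tilde z,\dot{\tilde p}\rangle\le0$. Hence
$$\frac12\frac d{d\tau}\langle\tilde z,G'^{-1}\tilde z\rangle\le C\delta\|\tilde z\|\,|\dot p_j|.$$
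Since $\int_0^\tau|\dot p_j|\le\tau x_j^*+\ell_j$, the first claim follows. It implies
$$|\xi_j-\langle a_j,\lambda^{(j)}\rangle|=\big|(\|a_j\|^2-1)p_j+\langle\mu,\tilde p\rangle\big|\le C\delta^2(\tau x_j^*+\ell_j).$$
Inserting (III.8) gives the bound on $\bar\xi_j$. The bound on $\zeta_j$ follows from independence, Lemma III.3 and (III.5). □

Let $w:=\mathbb 1-z_{\mathcal S}\ge0$ be the slack on the support, and let $w^0:=(\mathbb 1-\tau x^*_{\mathcal S})_+$. Let $m=m(\tau)$ be the largest power of two not exceeding $\min\{s,\max\{1,1/\tau\}\}$. Put $\tau_0:=\frac12(1/x_1^*+1/x_2^*)$.

**Lemma III.5.** *(i) W.o.p., $\tau_*\le C$ and, for all $\tau$,*
$$V\le Cm^{3/2},\qquad\sum_{i:\,w_i>0}i^2\le Cm^3,\qquad w_i\le C+C\delta^2\tau x_i^*.$$
*In particular, $\|w(\tau)\|$ and the length of $w$ after time $\tau$ are at most $C\sqrt m$.*

*(ii) With probability $1-o(1)$, we have $\|w-w^0\|=o(\sqrt m)$ on $[0,\tau_0]$.*

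*Proof.* By (III.8) and Lemma III.4,
$$|w_i-w_i^0|\le2\bar\xi_i\le4\zeta_i+C\delta^2\tau x_i^*. \tag{III.9}$$

(i) The gap $\Gamma:=\langle x^*_{\mathcal S},w\rangle$ satisfies $\dot\Gamma=-V^2$. Splitting at $x_i^*=R/\tau$ and using (III.7), we get
$$\sum_{i:\,w_i>0}x_i^*\le CR^2\tau^{-2}+2\tau V^2/R.$$
For a large constant $R$, (III.9) and (III.7) give $\Gamma\le C\tau^{-2}+\tau V^2/4$. Thus $(\tau^4\Gamma)'\le C\tau$, and so $\Gamma\le C\tau^{-2}$. As $V$ is non-increasing,
$$V(\tau)^2\le2\Gamma(\tau/2)/\tau\le C\tau^{-3}.$$
The claims now follow from $V\le Cs^{3/2}$, (III.7) and (III.9).

(ii) On the event that $\lambda^{(i)}$ has norm at most $2\sqrt s$ and length at most $C\sqrt s\log s$, (III.5) bounds the conditional expectation of $\zeta_i^4$ by $C\delta^4(\log\log s)^2$. By Markov's inequality, $\sum_{i\le s}\zeta_i^4/i=o(1)$ with probability $1-o(1)$. By Cauchy–Schwarz, $\sum_{i\le k}\zeta_i^2\le o(1)k$ for all $k\le s$.

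By (i), the supports of $w$ and $w^0$ contain at most $Cm/R^2$ indices above $Rm$. Hence (III.9) gives
$$\|w-w^0\|^2\le\big(o(1)R+C/R^2+C\delta^4\big)m.$$
Let $R\to\infty$ slowly. □

We turn to the constraints in $W$. Let $H:=A_W^\top\Pi A_W-\chi I$. We have $\lambda=A_{\mathcal S}G^{-1}z_{\mathcal S}-\Pi A_W\ell_W$. Therefore, for $j\in W$,
$$\psi_j:=z_j+\chi\ell_j=\langle g_j,z_{\mathcal S}\rangle/\sqrt N-(H\ell_W)_j.$$
With $Q(\tau):=\sqrt N\,H(\ell_W(\infty)-\ell_W(\tau))$, this yields
$$\chi\ell_j(\tau)=\max_{[0,\tau]}(\psi_j-1)_+,\qquad\sqrt N\big(\psi_j(\infty)-\psi_j(\tau)\big)=\langle g_j,w(\tau)\rangle-Q_j(\tau). \tag{III.10}$$
For $k\in W$, define $\psi^{(k)}$ and $Q^{(k)}$ by the same formulas, with $\ell^{(k)}_k:=0$. Then $\psi_k^{(k)}=\langle a_k,\lambda^{(k)}\rangle$. The second identity in (III.10) carries over for all $j\in W$, and the first for $j\ne k$.

**Lemma III.6.** *W.o.p., the following holds for all $j,k\in W$ and all $\tau$.*

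*(i) $|\psi_j-\psi_j^{(k)}|\le C\delta^2\ell_k(\infty)$ and $|Q_j-Q_j^{(k)}|\lesssim\sqrt K\,\ell_k(\infty)$.*

*(ii) $|\langle g_j,w-w^{(k)}\rangle|\le C\ell_k(\infty)\big(1+\sqrt m\log^{-1/3}s\big)$ and $|\langle g_j,w^{(j)}\rangle|\lesssim\sqrt m$.*

*(iii) $\sum_{j\in W}\sup_{[\tau,\infty)}Q_j^2\lesssim K^2m/s$ and $|Q_j^{(j)}|\lesssim\sqrt{Km/s}$.*

*Proof.* (i) Lemma III.4 gives $\|w-w^{(k)}\|\le C\delta\ell_k(\infty)$ and $\|\ell_W-\ell_W^{(k)}\|\le C\ell_k(\infty)$. Now use (III.4).

(ii) Let $J$ be the union of the supports of $w$ and $w^{(k)}$. Lemma III.5(i) applies to both instances. Together with (III.4), it gives
$$\|(g_j)_J\|^2\le C\big(Rm+\log s+mR^{-2}\log s\big).$$
Taking $R=\log^{1/3}s$ proves the first claim. The second follows from independence and (III.5), applied for each value of $m$.

(iii) Fix $\tau$. Put $\Delta:=\ell_W(\infty)-\ell_W(\tau)$ and $\bar Q_j:=\sup_{[\tau,\infty)}|Q_j|$. By (III.10), we have $\chi\Delta_j\le\sup_{\tau'\ge\tau}(\psi_j(\tau')-\psi_j(\tau))$. Hence (ii) gives
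$$\sqrt N\|\Delta\|\lesssim\sqrt{Km}+\|\bar Q\|.$$

We bound $\bar Q$ by the Rademacher–Menshov argument. Cut $[\tau,\infty)$ into $2^n\in[K,2K]$ intervals on which $\|\ell_W\|_{\ell^1}$ increases equally. Each vector $\ell_W(\infty)-\ell_W(\tau')$ is a sum of at most one dyadic increment per level and a remainder of norm at most $\|\Delta\|/\sqrt K$.

The increments on one level are non-negative vectors with sum $\Delta$. Their squared norms thus add up to at most $\|\Delta\|^2$. It follows that
$$\|\bar Q\|\le(n+2)\sqrt N\|H\|\|\Delta\|\lesssim\sqrt{K/s}\,\sqrt N\|\Delta\|.$$
Combining the two displays, we obtain $\|\Delta\|\lesssim\sqrt{Km/s}$ and $\|\bar Q\|\lesssim K\sqrt{m/s}$.

Finally, $Q_j^{(j)}=\langle\sqrt Na_j,\Pi(\lambda^{(j)}-\hat\lambda^{(j)})\rangle$. The curve in this product is independent of $a_j$. By the bound on $\Delta$ for instance $(j)$, its norm is $\lesssim\sqrt{Km/s}$. Apply (III.5). □

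### D. Proof of the main theorem

Call an instance *regular* if $\|G-I\|\le C\delta$, $\|\hat\lambda-A_{\mathcal S}\mathbb 1\|=o(\sqrt s)$, and both conclusions of Lemma III.5 hold. This has probability $1-o(1)$. The next lemma is proved in Section III-E.

**Lemma III.7.** *Fix a regular instance, and let $a\sim\mathrm N(0,I/N)$ be an independent column. Put $g:=\sqrt N\,G^{-1}A_{\mathcal S}^\top a$ and $Y:=\langle a,\hat\lambda\rangle$. Let $0<\eta=\eta_s\to0$.*

*(i) For fixed $u>0$,*
$$\mathbb P\big(Y\ge u-\eta,\ \ \langle g,w\rangle\ge-\eta\sqrt m\text{ on }[0,\log^{-4}s]\big)\le s^{-\beta u^2-1/4+o(1)}.$$

*(ii) We have*
$$\mathbb P\big(1+\eta\le Y\le1+2\eta,\ \ \langle g,w\rangle\ge\sqrt m/\log s\text{ on }[0,\tau_0]\big)\ge\eta\,s^{-\beta-1/4-o(1)}.$$

By Lemma III.3 and Corollary II.3, it remains to show $\hat\varrho<1$ in case (a), and to find a spurious saddle in case (b).

*Proof of Theorem II.5(a).* Take $\theta'=1/3$. By Lemma III.6(iii), $Q_j=o(\sqrt m)$ for all $j\in W$.

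If $\hat\varrho=1$, then $z_j(\infty)=1$ for some $j\in W$. Consequently,
$$\psi_j(\infty)=1+\chi\ell_j(\infty)\ge\max\{1,\sup\psi_j\}.$$
By (III.10) and Lemma III.6(i), (ii),
$$\langle a_j,\hat\lambda^{(j)}\rangle\ge1-o(1),\qquad\langle g_j,w^{(j)}\rangle\ge-o(\sqrt m)\quad\text{on }[0,\log^{-4}s].$$

Since $\|w-w^{(j)}\|\le C\delta$, with probability $1-o(1)$ all instances $(j)$, $j\in W$, are regular at once. Lemma III.7(i) and a union bound over $j\in\mathcal S^c$ give
$$\mathbb P(\hat\varrho=1)\le o(1)+d\,s^{-\beta-1/4+o(1)}=o(1)+s^{\theta-1/4+o(1)}\to0.\qquad\square$$

*Proof of Theorem II.5(b).* Let $\mathcal F$ be the event that the instance is regular and $\ell_{\mathcal S^c}$ is constant after $\tau_0$. We first show that $\mathbb P(\mathcal F)\to0$.

Take $\theta'$ close to $\theta$ and $\epsilon>0$ small. Set
$$\eta:=s^{-\epsilon}\quad\text{if }\theta\le3/5,\qquad\eta:=K^{-1/2}s^{-\epsilon}\quad\text{if }\theta>3/5.$$
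In both cases $\eta\ge s^{-1/2+c}$.

Consider the model with $d+1$ columns. Let $Z$ be the set of $j\in\mathcal S^c$ such that instance $(j)$ satisfies $\mathcal F$, and $a_j$ satisfies the event in Lemma III.7(ii) for that instance. Then
$$\mathbb E|Z|\ge\mathbb P(\mathcal F)\,\eta\,s^{\theta-1/4-o(1)}. \tag{III.11}$$

We now bound $|Z|$ w.o.p. Let $j\in Z$. Then $j\in W$, since otherwise $\lambda^{(j)}=\lambda$ would obey constraint $j$. By (III.10) and Lemma III.6(iii), we have $\psi_j^{(j)}\le\psi_j^{(j)}(\infty)\le1+2\eta$ on $[0,\tau_0]$. After $\tau_0$ we have $m\le C$, so $\psi_j^{(j)}$ varies by at most $s^{-1/2+o(1)}$. Lemma III.6(i) gives $\chi\ell_j(\infty)\le3\eta+C\delta^2\ell_j(\infty)$. Hence $\ell_j(\infty)\le4\eta$.

Let $j\ne k$ both belong to $Z$. Passing from instance $(j)$ to the full instance, and from there to instance $(k)$, Lemma III.6(i), (ii) yields
$$\psi_j^{(k)}(\infty)>1,\qquad\langle g_j,w^{(k)}\rangle\ge\frac{\sqrt m}{2\log s}\quad\text{on }[0,\tau_0].$$
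But $\ell_j^{(k)}$ is constant after $\tau_0$. By (III.10), there is thus $\tau\le\tau_0$ with $\psi_j^{(k)}(\tau)\ge\psi_j^{(k)}(\infty)$. At this time,
$$Q_j^{(k)}(\tau)\ge\frac{\sqrt m}{2\log s}. \tag{III.12}$$

If $\theta\le3/5$, fix $k\in Z$ and apply Lemma III.6(iii) to instance $(k)$, once for each of the $O(\log s)$ values of $m$. This gives $|Z|\lesssim1+K^2/s$. Since $\theta-1/4>\max\{0,2\theta-1\}$, (III.11) implies $\mathbb P(\mathcal F)\to0$.

If $\theta>3/5$, Lemma III.6(i), (iii) gives $|Q_j^{(k)}|\lesssim\sqrt{Km/s}+s^{-\epsilon}$. This contradicts (III.12), so $|Z|\le1$. Since $\theta/2>1/4$, (III.11) again implies $\mathbb P(\mathcal F)\to0$.

Return to the model with $d$ columns. With probability $1-o(1)$, it is regular and $\bar x_j(\tau)>0$ for some $j\in W$ and $\tau>\tau_0$. At the times $1/x_2^*$ and $\tau_0$, regularity gives $\Gamma=x_1^*w_1^0+o(1)$. Therefore
$$V(\tau)^2\le\frac{\Gamma(1/x_2^*)-\Gamma(\tau_0)}{\tau_0-1/x_2^*}=(x_1^*)^2+o(1).$$
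By (III.7), the support of $\bar x(\tau)$ contains $\mathcal S\setminus\{1\}$. It also contains $j$.

As $A_U$ is injective, $\bar x(\tau)$ is the unique least squares fit on its support, and $A\bar x(\tau)\ne y$. Hence
$$0<V(\tau)<\operatorname{dist}\big(y,\operatorname{ran}A_{\mathcal S\setminus\{1\}}\big).$$
The right side equals $\sigma_*$, because $\operatorname{dist}(y,\operatorname{ran}A_{\mathcal S\setminus\{i\}})=(1+o(1))x_i^*$. □

### E. Proof of the persistence estimates

*Proof of Lemma III.7.* The vector $\omega:=G^{1/2}g\in\mathbb R^s$ is standard Gaussian. Let $\Sigma_k:=\omega_1+\dots+\omega_k$ and $I_k:=\Sigma_1+\dots+\Sigma_k$. We use Sinai's estimate [14], proved for all non-degenerate centered steps of finite variance in [15]:
$$ck^{-1/4}\le\mathbb P(I_1,\dots,I_k\ge0)\le Ck^{-1/4}. \tag{III.13}$$
For a function $X$ on a subinterval of $[0,\tau_0]$, put
$$[X]^2:=\sum_m m^{-1}\sup\{X(\tau)^2:m(\tau)=m\}.$$

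*Step 1: comparison with the integrated walk.* Write $w-w^0=e'+e''$, where both terms are supported in $\operatorname{supp}w\cup\operatorname{supp}w^0$, with $|e_i'|\le C$ and $|e_i''|\le C\delta^2\tau x_i^*$. By regularity, $\|e''\|\le C\delta^2\sqrt m$. For each power of two $k$, regularity also gives
$$\|e'_{[k,2k)}\|/\sqrt m\le\min\big\{o(1),\ C\sqrt{k/m},\ Cm/k\big\}.$$

Choose one time $\tau_m$ for each value of $m$. By Schur's test on these blocks, the matrix with rows $e'(\tau_m)/\sqrt m$ has operator norm $o(1)$. The corresponding matrix for $e''$ has Frobenius norm at most $C\delta$. The one for $w^0$ has operator norm $O(1)$, again by Schur's test.

Let $e:=G^{-1/2}w-w^0$. Since $\|G^{-1/2}-I\|\le C\delta$, it follows that $\omega\mapsto[\langle\omega,e\rangle]$ is $o(1)$-Lipschitz. Where $m$ is constant, the curve $e$ has norm $o(\sqrt m)$ and length at most $C\sqrt m$. So $\mathbb E\,[\langle\omega,e\rangle]^2=o(\log s)$ by (III.5). Gaussian concentration gives, w.o.p.,
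$$\big[\langle g,w\rangle-\langle\omega,w^0\rangle\big]=o(\sqrt{\log s}),\qquad Y=\Sigma_s/\sqrt N+o(1). \tag{III.14}$$
The second claim uses $\|\hat\lambda-A_{\mathcal S}G^{-1/2}\mathbb 1\|=o(\sqrt s)$.

Let $\tilde w_i(\tau):=(1-\tau i)_+$. By Assumption II.4(b), $\|w^0-\tilde w\|\le Cm^{1/6}$. So (III.5) gives, w.o.p.,
$$\langle\omega,w^0-\tilde w\rangle=o(\sqrt m)\quad\text{on }[0,\log^{-4}s]. \tag{III.15}$$
The function $\langle\omega,\tilde w\rangle$ equals $\Sigma_s$ at $\tau=0$ and $I_{k-1}/k$ at $\tau=1/k$ for $k\le s$. It is linear in between.

*Step 2: removing small defects.* We use Cameron–Martin shifts, as in the persistence estimates of [19]. Let $\varphi$ be either $w$ on $[0,\tau_0]$ or $\tilde w$ on $[0,\log^{-4}s]$. Then $\varphi\ge0$ and $\sum_{i\le m}\varphi_i\ge cm$.

Suppose that $v\in\mathbb R^s$ satisfies $[\langle v,\varphi\rangle_-]\le\epsilon\sqrt{\log s}$, where $1/\log s\le\epsilon=o(1)$. Put
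$$n_m:=\Big\lfloor\sup_{m(\tau)=m}\frac{\langle v,\varphi(\tau)\rangle_-}{\sqrt{\epsilon m}}\Big\rfloor,\qquad f:=\frac{\sqrt\epsilon}c\sum_m(n_m+2)\frac{\mathbb 1_{[m]}}{\sqrt m}\ge0.$$
Then $\langle v+f,\varphi\rangle\ge\sqrt{\epsilon m}\ge\sqrt m/\log s$.

Since $\sum n_m\le\sum n_m^2\le\epsilon\log s$, the vector $f$ belongs to a fixed set of cardinality $s^{o(1)}$. The vectors $\mathbb 1_{[m]}/\sqrt m$ have a Gram matrix of bounded norm, so $\|f\|^2=o(\log s)$.

For a standard Gaussian vector $\omega'$ and $k>1$, Hölder's inequality gives $\mathbb P(\omega'+f\in\mathcal B)\le e^{k\|f\|^2/2}\,\mathbb P(\omega'\in\mathcal B)^{1-1/k}$. Let $k\to\infty$ slowly. For any $s^{o(1)}$ shifts of squared norm $o(\log s)$, we obtain
$$\mathbb P(\omega'+f\in\mathcal B\text{ for some }f)\le s^{o(1)}\,\mathbb P(\omega'\in\mathcal B)^{1-o(1)}. \tag{III.16}$$

*Step 3: proof of (i).* On the event in (i), (III.14) and (III.15) allow us to apply Step 2 with $v=\omega$ and $\varphi=\tilde w$. By (III.16), it suffices to bound the probability that $\Sigma_s\ge(u-o(1))\sqrt N$ and
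$$I_k\ge0\quad\text{for }\log^4s\le k\le s':=\lfloor s/\log s\rfloor.$$
By Harris' inequality and (III.13), the displayed event has probability at most
$$\frac{\mathbb P(I_k\ge0\text{ for }k\le s')}{\mathbb P(I_k\ge0\text{ for }k\le\log^4s)}=s^{-1/4+o(1)}.$$
It is independent of $\Sigma_s-\Sigma_{s'}$, and $\Sigma_{s'}=o(\sqrt N)$ w.o.p. The Gaussian tail of $\Sigma_s-\Sigma_{s'}$ supplies the factor $s^{-\beta u^2+o(1)}$.

*Step 4: proof of (ii).* Let $\mathcal K$ be the convex set of columns $a$ with $\langle g,w\rangle\ge\sqrt m/\log s$ on $[0,\tau_0]$. Fix $u'>u>0$, and consider the increasing events
$$I_k\ge0\ \ (k\le s),\qquad\Sigma_k\ge0\ \ (k\le\log^5s),\qquad\Sigma_s\ge u'\sqrt N.$$
The second has probability at least $c\log^{-5/2}s$, by Sparre Andersen's theorem. By Harris' inequality, all three hold with probability at least $s^{-\beta u'^2-1/4-o(1)}$.

Suppose they hold. Then $\langle\omega,\tilde w\rangle\ge0$ throughout. For $\tau\ge\log^{-4}s$, the entries of $w^0$ are non-increasing and vanish beyond index $\log^5s$. Summation by parts gives $\langle\omega,w^0\rangle\ge0$ there. By (III.14) and (III.15), outside a negligible event we have $Y\ge u$ and $[\langle g,w\rangle_-]=o(\sqrt{\log s})$.

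Apply Step 2 with $v=g$ and $\varphi=w$. Shifting the standard Gaussian vector $\sqrt Na$ by $A_{\mathcal S}f$ adds $f$ to $g$, and adds $\langle f,\mathbb 1\rangle/\sqrt N\ge0$ to $Y$. Use (III.16) and let $u'\downarrow u$. Together with (i), this proves
$$\mathbb P(a\in\mathcal K,\ Y\ge u)=s^{-\beta u^2-1/4+o(1)}\qquad\text{for every fixed }u>0.$$

By Prékopa's theorem, the measure $\mathbb P(a\in\mathcal K,\ Y\in\cdot\,)$ has a log-concave density. Fix a small $\epsilon>0$. By the last display, this density is at least $s^{-\beta(1+\epsilon)^2-1/4-o(1)}$ somewhere in $[1-\epsilon,1]$, and also somewhere in $[1+\epsilon,1+2\epsilon]$. By log-concavity, the same bound holds on $[1+\eta,1+2\eta]$. Integrating and letting $\epsilon\to0$ proves (ii). □
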